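# Estimating the minimal reward function distance from logarithmically many reward evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Distances between reward functions, such as EPIC, first remove potential shaping with a *canonicalization*. The most principled choice is the minimal one, but it is defined by a least squares problem involving every covered transition. We show that the resulting $L^2$ distance can nevertheless be estimated from very few reward evaluations. Assume a known coverage distribution on $n$ states, and bounded rewards whose canonical forms have norm bounded away from zero. Then $\tilde O(\log n/\varepsilon^2)$ non-adaptive evaluations give accuracy $\varepsilon$ in undiscounted or time-indexed problems. In general discounted problems, $\log n$ becomes $\log(n/(1-\gamma))$. We also prove that $\tilde\Omega(\log n/\varepsilon^2)$ evaluations can be necessary, even for adaptive algorithms, for small $\varepsilon\ge n^{-1/4}$. If $S'$-redistribution is removed as well, the worst-case cost at constant accuracy jumps to $\tilde\Theta(\sqrt n)$. These bounds count reward evaluations, and exclude the reward-independent work of choosing where to evaluate.

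## 1 Introduction

A learned reward model can be evaluated by measuring its distance to a reference reward. Such a distance should ignore positive scaling and potential shaping [13], since neither changes how policies are ranked. EPIC [7] achieves this by canonicalizing both rewards, normalizing them, and comparing the results.

Jenner, Skalse and Gleave [10] turned this recipe into a general framework. They showed that its regret bound favors the *minimal* canonicalization, which picks the smallest reward in each equivalence class. For the $L^2$ norm, this requires solving a global linear system, whereas EPIC only needs a few expectations. They asked for a canonicalization with the advantages of both.

We study this question with cost measured in *reward evaluations*. This is the natural measure when each evaluation needs a human rater or a large model. Our contribution is to show that, for a known coverage distribution, the minimal canonicalization is itself within logarithmic factors of EPIC's cost. We also show that a logarithmic dependence on the number of states is unavoidable, up to $\log\log$ factors.

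The main tool is a structural theorem. For undiscounted or time-indexed problems, the squared norm of the minimal canonical reward is exactly a sum of squares of shaping-invariant linear measurements, with logarithmic total cost.

**Related work** The minimal $L^2$ canonicalization is the divergence-free one of Jenner et al. [11]. DARD [18] and SRRD [14] modify EPIC's expectations to cope with limited coverage. STARC [17] gives two-sided regret bounds and includes both minimal and value-based canonicalizations. To our knowledge, no bound polylogarithmic in $n$ has been published for estimating the minimal distance.

The closest mathematical work concerns localization of electrical flows [16, 8], which we compare with in section 3. Our use of entropy dissipation to bound $\ell_1$ norms of flows follows Gurel-Gurevich, Nachmias and Sachdeva [8]. We also borrow repeated doubling of random walks from Laplacian solvers [15], multilevel Monte Carlo [6], and the Haar basis of diamond graphs [5]. Section 6 uses the Forrelation lower bound [1] and a clock construction like that of [9].

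## 2 Background

**The minimal distance** Let $\mathcal S$ and $\mathcal A$ be finite, with $n=|\mathcal S|$, and let $\gamma\in(0,1]$. A coverage distribution $\mathcal D$ on transitions has support $\mathcal T$. For $e=(s,a,s')$, write $e^-=s$ and $e^+=s'$. Rewards are functions on $\mathcal T$, with norm $\|R\|^2=\sum_e\mathcal D(e)R(e)^2$. A potential $\Phi$ gives the shaping term
$$\operatorname{grad}\Phi(e)=\gamma\Phi(e^+)-\Phi(e^-).$$
The minimal canonicalization $c$ is the orthogonal projection onto the complement of the shaping terms, so $\|c(R)\|=\min_\Phi\|R+\operatorname{grad}\Phi\|$. The *minimal distance* is
$$d(R_1,R_2)=\left\|\frac{c(R_1)}{\|c(R_1)\|}-\frac{c(R_2)}{\|c(R_2)\|}\right\|.$$

This distance bounds regret. Let $\gamma<1$, and in any environment let $\pi_1,\pi_2$ have normalized occupancy measures $\nu_1,\nu_2$ supported on $\mathcal T$. Then $(\nu_1-\nu_2)/\mathcal D$ is orthogonal to all shaping terms. Write $J_i$ for the expected return under $R_i$. If $J_2(\pi_2)\ge J_2(\pi_1)$, Cauchy–Schwarz gives
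$$J_1(\pi_1)-J_1(\pi_2)\le\frac{1}{1-\gamma}\left\|\frac{\nu_1-\nu_2}{\mathcal D}\right\|\,\|c(R_1)\|\;d(R_1,R_2).$$

**Query model** An algorithm knows $\mathcal D$ and $\gamma$. A *query* returns the value of one reward at one covered transition. We call $R$ *$\sigma$-regular* if $|R|\le1$ and $\|c(R)\|\ge\sigma$. Some such condition is needed, since otherwise the distance can depend entirely on one hidden transition. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of the logarithm of their argument.

## 3 Limitations of existing approaches

EPIC is cheap because its canonical reward is a signed sum of four expectations. However, these can involve uncovered transitions, and the distance can then be arbitrarily misleading [10]. Shaping with a value function avoids this, but gives a different distance from $d$. The natural Monte Carlo cost of that approach is also polynomial in $1/(1-\gamma)$.

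To obtain $d$ itself, one could fit the potential by active regression, using on the order of $n$ queries [4]. Estimating the residual without fitting it, in the style of Kong and Valiant [12], takes on the order of $\sqrt n$.

For $\gamma=1$, localization offers a better route. The entrywise absolute value of $c$ has operator norm $O(\log n)$ [8]. Estimating $c(R)$ one transition at a time therefore leads to a cost of order $\log^2n$. Reaching the optimal order requires different measurements.

## 4 Decomposing the minimal canonicalization

**Definition 1.** The *cost* of a linear functional $\lambda(R)=\sum_{e\in\mathcal T}\lambda(e)R(e)$ is $|\lambda|=\sum_e|\lambda(e)|$. A *test* is a linear functional that vanishes on all shaping terms.

One query gives an unbiased estimate of $\lambda(R)$ bounded by $|\lambda|$, provided $|R|\le1$. Under full coverage, the squared norm of EPIC's canonical reward has the form $\sum_i\lambda_i(R)^2$ with $\sum_i|\lambda_i|^2\le16$. We want a similar formula for $c$.

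**Definition 2.** $\mathcal D$ is *layered* if some $k:\mathcal S\to\mathbb Z$ satisfies $k(e^+)=k(e^-)+1$ for all $e\in\mathcal T$.

This holds whenever states record the time step.

**Theorem 1.** *Suppose that $\gamma=1$ or that $\mathcal D$ is layered. There are countably many tests $\lambda_i$, depending only on $\mathcal D$ and $\gamma$, such that*
$$\|c(R)\|^2=\sum_i\lambda_i(R)^2\quad\text{for all }R,\qquad\text{and}\qquad\sum_i|\lambda_i|^2\le C\ln(2n),$$
*where $C$ is an absolute constant.*

The tests come from a random walk that crosses transitions in both directions. Consider its expected return given only its two endpoints. A test measures how much this expectation changes when the midpoint is revealed too. Shaping affects the return only through the endpoints, so it cancels. We use these tests at every dyadic time scale. The proof is in Appendix A.

The logarithm is optimal. Take $\gamma=1$ and the uniform distribution on the edges of a cubic graph of girth $g=\Omega(\log n)$. Every test is a circulation, so $|\lambda|\ge g\max_e|\lambda(e)|$ and hence $|\lambda|^2\ge g\sum_e\lambda(e)^2$. Summing the identity in Theorem 1 over indicator rewards gives $\sum_{i,e}\lambda_i(e)^2\ge1/3$. Thus $\sum_i|\lambda_i|^2\ge g/3$.

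## 5 Query bounds

A general discounted problem can be approximated by a layered one. This gives our main result.

**Theorem 2.** *Let $K=\ln(2n)$ if $\gamma=1$ or $\mathcal D$ is layered, and $K=\ln(2n/(1-\gamma))$ otherwise. Let $\varepsilon,\sigma\in(0,1]$ and $\delta\in(0,1/2)$. There is a non-adaptive algorithm that makes*
$$\tilde O\!\left(\frac{K}{\sigma^2\varepsilon^2}\right)\cdot\log\frac1\delta$$
*queries and, for any $\sigma$-regular $R_1,R_2$, estimates $d(R_1,R_2)$ to within $\varepsilon$ with probability at least $1-\delta$.*

The bound does not depend on the number of actions, on any mixing time, or on the smallest coverage probability. It also holds if queries return independent, unbiased, noisy values in $[-1,1]$.

Since the queries are non-adaptive, they can be drawn once and kept as a benchmark. By a union bound, an extra factor of $O(\log P)$ suffices to compare all pairs among $P$ rewards chosen independently of that benchmark.

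Next, we show that adaptivity cannot do much better.

**Theorem 3.** *There are constants $a,\varepsilon_0>0$ with the following property. For every $\gamma\in(0,1]$, every $n$, and every $\varepsilon\in[n^{-1/4},\varepsilon_0]$, there is a layered $\mathcal D$ on at most $n$ states for which estimating $d$ to within $\varepsilon$, with probability $2/3$ on all pairs of $\frac12$-regular rewards, requires at least*
$$\frac{a\ln n}{\varepsilon^2\ln^3(\varepsilon^{-1}\ln n)}$$
*queries. This holds for adaptive algorithms, even if $R_2$ is known.*

For fixed $\sigma\le1/2$ and this range of $\varepsilon$, the worst-case query complexity is therefore $\tilde\Theta(\log n/\varepsilon^2)$. This covers undiscounted problems, layered problems, and all problems in which $1/(1-\gamma)$ is polynomial in $n$. The proofs are in Appendices B and C.

## 6 How to pick an equivalence relation

If the dynamics $\tau$ are known, one can also remove *$S'$-redistribution*, that is, the addition of a reward with zero conditional mean given $(s,a)$ [10, 17]. Assume $\mathcal D(s,a,s')=\mathcal D(s,a)\tau(s'|s,a)$. Let $c_\tau$ be the minimal canonicalization for this larger equivalence relation. Define $d_\tau$ and regularity using $c_\tau$.

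When all state-action pairs are covered, $d_\tau$ is the minimal $L^2$ STARC metric. For deterministic dynamics it equals $d$, so Theorem 2 applies. For stochastic dynamics it can be exponentially more expensive.

**Theorem 4.** *For fixed $\varepsilon$ and $\sigma$, $O(\sqrt n)$ queries suffice to estimate $d_\tau$ to within $\varepsilon$, with probability $2/3$, on $\sigma$-regular rewards. For $\varepsilon=\sigma=1/5$ and infinitely many $n$, some environments require $\Omega(\sqrt n/\log^{3/2}n)$ queries. These environments have two actions, at most four successors per action, uniform state-action coverage, and $1/(1-\gamma)=O(\log n)$.*

The proof is in Appendix D.

## 7 Conclusion

For regular rewards and known coverage, the minimal distance costs only logarithmically many reward evaluations. Removing redistribution as well can cost polynomially many, which should be weighed against the sharper invariance it provides.

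Our construction uses all of $\mathcal D$, and we have not bounded the time needed to draw its queries. We also do not know whether the term $\log(1/(1-\gamma))$ in Theorem 2 is necessary when the horizon is superpolynomial in $n$.

## A Decomposition proof

### A.1 Reduction to a simple graph

Give each transition a *length* $w_e$, equal to $1$ if $\gamma=1$ and to $\gamma^{k(e^-)}$ in the layered case. Put $\kappa_e=\mathcal D(e)/w_e^2$ and $r(e)=w_eR(e)$. Substituting $\Psi=\Phi$ or $\Psi=\gamma^k\Phi$, respectively, gives
$$\|c(R)\|^2=Q(r):=\min_\Psi\sum_e\kappa_e\big(r(e)+\Psi(e^+)-\Psi(e^-)\big)^2.$$

We view $\mathcal T$ as an undirected multigraph, where $r$ and all flows change sign when an edge is reversed. For a flow $F$, write $F\cdot r=\sum_eF(e)r(e)$ and $|F|_w=\sum_ew_e|F(e)|$. A circulation $F$ defines a test of cost $|F|_w$. So it suffices to find circulations $F_i$ with
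$$Q(r)=\sum_i(F_i\cdot r)^2,\qquad\sum_i|F_i|_w^2\le C\ln(2n)\sum_e\kappa_ew_e^2.\tag{1}$$

Each loop contributes the test $\sqrt{\kappa_e}\,r(e)$ and can be removed. Next, orient each class $P$ of parallel edges consistently, and replace it by one edge with
$$\kappa_P=\sum_{e\in P}\kappa_e,\qquad r_P=\frac{\sum_{e\in P}\kappa_er(e)}{\kappa_P},\qquad w_P^2=\frac{\sum_{e\in P}\kappa_ew_e^2}{\kappa_P}.$$
This decreases $Q$ by the squares of the tests $\sqrt{\kappa_e}(r(e)-r_P)$. Their squared costs sum to at most $\sum\kappa_e(w_e+w_P)^2\le4\sum\kappa_ew_e^2$. A circulation in the new graph splits proportionally into one in the old graph, at no greater cost.

Finally, (1) is homogeneous in $w$ and additive over components. We may thus assume that the graph is simple and connected, has $1\le m\le n^2$ edges, and satisfies $\sum_e\kappa_ew_e^2=1$.

### A.2 Tests from random walk bridges

Let $\mu(u)=\frac12\sum_{e\ni u}\kappa_ew_e^2$, which is a probability distribution. Let $X$ be the continuous-time walk with $X_0\sim\mu$ that jumps from $u$ to $v$ at rate $\kappa_{uv}/\mu(u)$. It is stationary and reversible, and
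$$\sum_v\frac{\kappa_{uv}}{\mu(u)}w_{uv}^2=2\quad\text{for every }u.\tag{2}$$
The density $p_t(x,y)=\mathbb P(X_t=y\mid X_0=x)/\mu(y)$ is symmetric, and positive for $t>0$. Given $X_0=x$ and $X_t=y$, the expected number of jumps from $u$ to $v$ during $ds$ is
$$\kappa_{uv}\frac{p_s(x,u)\,p_{t-s}(v,y)}{p_t(x,y)}\,ds.\tag{3}$$

Let $F_t(x,y)$ be the expected net flow of this conditioned walk. It is a unit flow from $x$ to $y$, or a circulation if $x=y$. Hence
$$\Delta_t=F_t(X_0,X_t)+F_t(X_t,X_{2t})-F_{2t}(X_0,X_{2t})$$
is a random circulation with finitely many values. All sums over $t$ below range over $\{2^j:j\in\mathbb Z\}$.

**Lemma 1.** $Q(r)=\sum_t\frac1{4t}\,\mathbb E(\Delta_t\cdot r)^2$.

*Proof.* Let $U_t$ be the sum of $r$ along the walk up to time $t$, and let $V(t)=\mathbb E\operatorname{Var}(U_t\mid X_0,X_t)$. Given $X_0,X_t,X_{2t}$, the two halves of the walk are independent. The law of total variance gives
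$$V(2t)=2V(t)+\mathbb E(\Delta_t\cdot r)^2.$$
The sum therefore telescopes to the difference between the limits of $V(t)/(2t)$ at infinity and at zero.

If there is at most one jump, then $U_t$ is a fixed function of the endpoints, because the graph is simple. Jump rates are bounded, so $V(t)=O(t^2)$ as $t\to0$.

Adding a gradient to $r$ changes neither $V$ nor $Q$. We may thus assume that $\Psi=0$ is optimal, so $\sum_v\kappa_{uv}r(u,v)=0$ for every $u$. Then $U_t$ is a martingale with $\mathbb EU_t^2=2tQ(r)$. The same condition and (3) give
$$\mathbb E[U_t\mid X_0=x,X_t=y]=\frac1{p_t(x,y)}\int_0^t\sum_{(u,v)}\kappa_{uv}r(u,v)\big(p_s(x,u)-1\big)\big(p_{t-s}(v,y)-1\big)\,ds.$$
This tends to zero, since $p_s\to1$ exponentially fast. Thus $V(t)/(2t)\to Q(r)$. □

### A.3 Bounding the cost

At scale $t$, call an edge *short* if $w_e^2\le t$ and *long* otherwise. Split $|F|_w=|F|_{\le t}+|F|_{>t}$ accordingly. We first treat short edges.

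**Lemma 2.** $\sum_tt^{-1}\,\mathbb E|\Delta_t|_{\le t}^2=O(\ln n)$.

*Proof.* Define
$$\beta_s^x(u,v)=\Big(1-\frac{p_s(x,v)}{p_s(x,u)}\Big)_+,\qquad I_{uv}(s)=\sum_x\mu(x)\,\kappa_{uv}\,p_s(x,u)\,\beta_s^x(u,v)^2,$$
and let $I(s)$ be the sum of $I_{uv}(s)$ over ordered pairs. For $f=p_s(x,\cdot)$, we have
$$\sum_{\{u,v\}}\kappa_{uv}\frac{(f(u)-f(v))^2}{\max(f(u),f(v))}\le\sum_{\{u,v\}}\kappa_{uv}(f(u)-f(v))\ln\frac{f(u)}{f(v)}=-\frac{d}{ds}\sum_u\mu(u)f(u)\ln f(u).$$
The last sum starts at $\ln(1/\mu(x))$ and stays nonnegative. Averaging over $x$ gives
$$\int_0^\infty I(s)\,ds\le\ln n.\tag{4}$$

Now also put $g=p_{t-s}(\cdot,y)$. Since $(1-ab)_+\le(1-a)_++(1-b)_+$ for $a,b\ge0$,
$$\big(f(u)g(v)-f(v)g(u)\big)_+\le f(u)g(v)\left[\Big(1-\frac{f(v)}{f(u)}\Big)_++\Big(1-\frac{g(u)}{g(v)}\Big)_+\right].\tag{5}$$
Let $A_t$ be the sum of $w_{uv}\beta^{X_0}_s(u,v)$ over all short jumps $u\to v$ at times $s\le t$. Let $A_t'$ be the same quantity for the walk reversed on $[0,t]$, which has the same law. By (3) and (5), summed over both orientations of each short edge,
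$$|F_t(X_0,X_t)|_{\le t}\le\mathbb E[A_t+A_t'\mid X_0,X_t].$$
Hence $\mathbb E|F_t(X_0,X_t)|_{\le t}^2\le4\,\mathbb EA_t^2$.

Split $A_t$ into its compensator and a martingale. By (2) and Cauchy–Schwarz, the compensator's rate at time $s$ has second moment at most $2I(s)$. Minkowski's inequality and the martingale isometry then give
$$\mathbb EA_t^2\le4\Big(\int_0^t\sqrt{I(s)}\,ds\Big)^2+2\int_0^t\sum_{(u,v):\,w_{uv}^2\le t}w_{uv}^2I_{uv}(s)\,ds.$$
For the first term, Cauchy–Schwarz and (4) give
$$\sum_t\frac1t\Big(\int_0^t\sqrt I\Big)^2\le\sum_t\frac2{\sqrt t}\int_0^t\sqrt s\,I(s)\,ds\le7\ln n.$$
For the second term, use (4) and $\sum_{t\ge w^2}w^2/t\le2$. Together, these yield $\sum_t\mathbb EA_t^2/t\le32\ln n$.

The lemma follows by applying this to the three terms of $\Delta_t$, using $|F|_{\le t}\le|F|_{\le2t}$ for the third. □

For long edges, bounding the three terms separately would give a divergent sum. We use the cancellation between them instead.

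**Lemma 3.** $\sum_tt^{-1}\,\mathbb E|\Delta_t|_{>t}^2=O(\ln(3m))$.

*Proof.* Let $q=1+1/\ln(3m)$, and let $N_t(F)$ be the $\ell_q$ norm of the vector $(w_eF(e))$ over long edges. Then $N_t(F)\le|F|_{>t}\le3N_t(F)$ and $N_{2t}\le N_t$. For $1<q\le2$, uniform convexity [2] implies that every random vector $Z$ satisfies
$$(q-1)\,\mathbb E\|Z-\mathbb EZ\|_q^2\le\mathbb E\|Z\|_q^2-\|\mathbb EZ\|_q^2.\tag{6}$$

Write $F'=F_t(X_0,X_t)$, $F''=F_t(X_t,X_{2t})$ and $\alpha(t)=\mathbb EN_t(F')^2/t$. Given $X_0$ and $X_{2t}$, the mean of $F'+F''$ is $F_{2t}(X_0,X_{2t})$. Applying (6) conditionally gives
$$(q-1)\,\mathbb EN_t(\Delta_t)^2\le2t\big(\alpha(t)-\alpha(2t)\big)+2\,\mathbb E[N_t(F')N_t(F'')].\tag{7}$$

Let $\ell'$ and $\ell''$ be the total lengths of the long jumps in the two halves. We have $N_t(F')\le\mathbb E[\ell'\mid X_0,X_t]$, and likewise for $F''$. By (2), from any state the expected length of long jumps over a time $t$ is at most $2\sqrt t$. Conditional independence of the halves therefore gives
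$$\mathbb E[N_t(F')N_t(F'')]\le\mathbb E[\ell'\ell'']\le2\sqrt t\,\mathbb E\ell'=4t\sum_{e:\,w_e^2>t}\kappa_ew_e\sqrt t.$$
After division by $t$, these terms sum to at most $14\sum_e\kappa_ew_e^2=14$.

Expanding $(\ell')^2$ into single jumps and pairs of jumps similarly gives $\mathbb E(\ell')^2\le2t+4\sqrt t\,\mathbb E\ell'\le10t$. So $0\le\alpha\le10$. Dividing (7) by $t$ and telescoping shows that $\sum_t\mathbb EN_t(\Delta_t)^2/t\le48/(q-1)$. □

*Proof of Theorem 1.* For each $t$ and each value $F$ of $\Delta_t$, take the circulation $\sqrt{\mathbb P(\Delta_t=F)/(4t)}\;F$. Lemma 1 gives the identity in (1). Lemmas 2 and 3 give the cost bound. □

## B Upper bound proofs

### B.1 Unrolling in time

In this subsection, let $\gamma<1$, $H=1/(1-\gamma)$ and $|R|\le1$. We first need a crude bound on the optimal potential that does not depend on $\mathcal D$.

**Lemma 4.** *We have $c(R)=R+\operatorname{grad}\Phi$ for some $\Phi$ with $\max|\Phi|\le B:=(3H/\gamma)^n$.*

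*Proof.* Keep a maximal independent set of columns of the matrix of $\operatorname{grad}$, and set the other potentials to zero. For a matrix of full column rank, the weighted least squares solution is a convex combination of the solutions of its nonsingular square subsystems [3]. It suffices to bound those.

In Cramer's rule, each numerator is at most $3^n$ in absolute value, since its rows have $\ell_1$ norm at most 3. For the denominator, expand repeatedly along rows or columns with one nonzero entry. Each such entry has absolute value $1$, $\gamma$ or $1-\gamma$.

What remains has exactly two nonzero entries in each row and column, so it splits into cyclic blocks. A block of size $\ell$ has a nonzero determinant $\pm\gamma^a\pm\gamma^b$ with $a,b\le\ell$. Its absolute value is at least $\gamma^\ell(1-\gamma)$. The denominator is thus at least $(\gamma/H)^n$ in absolute value. □

Given an integer $M\ge1$, form the states $(s,k)$ for $0\le k\le M$, and merge those with $k=M$ into one terminal state. For $e\in\mathcal T$ and $0\le k<M$, add a transition $(e,k)$ from $(e^-,k)$ to $(e^+,k+1)$. Give it probability $\mathcal D(e)/M$ and reward $\tilde R(e,k)=R(e)$. This distribution is layered. Let $\tilde c$ be its minimal canonicalization.

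**Lemma 5.** $\big|\,\|\tilde c(\tilde R)\|-\|c(R)\|\,\big|\le2nH/\sqrt M$.

*Proof.* For the upper bound, take $\Phi$ from Lemma 4. Let $[x]_b$ denote $x$ clipped to $[-b,b]$, and put $b_k=B\gamma^{M-k}$. Define $\phi(s,k)=\Phi(s)-[\Phi(s)]_{b_k}$, which vanishes at $k=M$. Then
$$\operatorname{grad}\Phi(e)-\operatorname{grad}\phi(e,k)=[\gamma\Phi(e^+)]_{b_k}-[\Phi(e^-)]_{b_k}.$$
The absolute value of this difference is at most $\min(|\operatorname{grad}\Phi(e)|,2b_k)$. As $\|\operatorname{grad}\Phi\|\le1$, its squared norm is at most
$$\frac1M\sum_{j\ge1}\min(1,2B\gamma^j)\le\frac1M\Big(\frac{\ln(2B)}{\ln(1/\gamma)}+H\Big)\le\frac{4nH^2}M.$$
Hence $\|\tilde c(\tilde R)\|\le\|c(R)\|+2H\sqrt{n/M}$.

For the lower bound, let $z=c(R)$. Since $z$ is orthogonal to shaping, the flow $F(e,k)=\gamma^{-k}\mathcal D(e)z(e)$ is conserved at levels $1,\dots,M-1$. Decompose it into cycles and simple paths that agree with its signs, where the paths end at states at which it is not conserved.

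Each path has an end at level 0. The paths therefore have total weight at most $\sum_e|F(e,0)|\le\|z\|$. Each uses at most $2n$ edges per layer.

Let $F^\circ$ be the sum of the cycles, and put $z^\circ(e,k)=\gamma^kF^\circ(e,k)/\mathcal D(e)$. Then $z^\circ$ is orthogonal to all shaping terms of the unrolled problem, and $|z^\circ(e,k)|\le|z(e)|$. Consequently
$$\|z\|\,\|\tilde c(\tilde R)\|\ge\langle z^\circ,\tilde R\rangle\ge\|z\|^2-\frac1M\sum_k2n\gamma^k\|z\|.$$
This gives $\|\tilde c(\tilde R)\|\ge\|c(R)\|-2nH/M$. □

### B.2 Sampling the tests

A direct Monte Carlo estimate would pay the square of $\sum_i|\lambda_i|^2$. A thresholded multilevel estimate avoids this.

**Lemma 6.** *Let $Q=\sum_i\lambda_i(R)^2$, where $|R|\le1$ and $\sum_i|\lambda_i|^2\le K_0$ for some $K_0\ge1$. For $\eta\le1/4$, we can estimate $\sqrt Q$ to within $\eta$, with probability $1-\delta$, from $O(K_0\eta^{-2}\log^2(K_0/\eta)\log(1/\delta))$ non-adaptive queries.*

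*Proof.* Draw $i$ with probability $|\lambda_i|^2/K_0$. Given $i$, a *sample* is $\operatorname{sign}(\lambda_i(e))R(e)$, where $e$ is drawn with probability $|\lambda_i(e)|/|\lambda_i|$. With the leftover probability, use a dummy index whose samples are zero. Samples lie in $[-1,1]$, and their conditional mean $b$ satisfies $\mathbb Eb^2=Q/K_0$.

Let $k=2^J$ be the least power of two with $k\ge K_0/\eta^2$, and let $\ell=\lceil32\ln k\rceil$. Put $g_j(y)=y^2\,\mathbf 1\{y^2>2^{-j}\}$, so that $g_0=0$ on $[-1,1]$.

An experiment at level $j\in\{1,\dots,J\}$ draws one index and $2^j\ell$ samples for it. Let $Y'$ and $Y''$ be the means of the two halves. The experiment returns
$$Z_j=G_j-\tfrac12\big(g_{j-1}(Y')+g_{j-1}(Y'')\big),$$
where $G_j=g_j((Y'+Y'')/2)$ for $j<J$, and $G_J=Y'Y''$. The expectations telescope, giving $\sum_j\mathbb EZ_j=\mathbb Eb^2$.

By Hoeffding's inequality, $Y'$ and $Y''$ are both within $2^{-j/2}/2$ of $b$, except with probability $4\exp(-\ell/16)\le4/k^2$. Suppose this holds. Without thresholds, $Z_j$ would be $-(Y'-Y'')^2/4$, or twice that when $j=J$. The thresholds change it by at most $3\cdot2^{-j}$, so $|Z_j|\le4\cdot2^{-j}$. If moreover $j<J$ and $4b^2\le2^{-j}$, then all three terms vanish.

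Since $|Z_j|\le2$ always, every level satisfies
$$\mathbb EZ_j^2\le16\cdot4^{-j}\,\mathbb P(4b^2>2^{-j})+32/k^2.$$
Average $2^{J-j}$ independent experiments at level $j$, add the levels, and multiply by $K_0$. This uses $Jk\ell$ queries and gives an unbiased estimate $\hat Q$ with
$$\operatorname{Var}\hat Q\le K_0^2\Big(\frac{128\,\mathbb Eb^2}k+\frac{64}{k^2}\Big)\le128\eta^2Q+64\eta^4.$$

By Chebyshev's inequality, $|\hat Q-Q|=O(\eta\sqrt Q+\eta^2)$ with probability $9/10$. This implies $\big|\max(\hat Q,0)^{1/2}-\sqrt Q\big|=O(\eta)$. Rescale $\eta$ by a constant and take the median of $O(\log(1/\delta))$ repetitions. □

This proof only needs samples that are conditionally independent, bounded and unbiased, so it covers noisy queries too.

### B.3 Full upper bound

*Proof of Theorem 2.* Put $\eta=\sigma\varepsilon/4$. We first estimate $\|c(R)\|$ to within $\eta$ for any $|R|\le1$. If $\gamma=1$ or $\mathcal D$ is layered, combine Theorem 1 with Lemma 6.

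Otherwise, unroll with $M=\lceil(4nH/\eta)^2\rceil$ and do the same to accuracy $\eta/2$. Lemma 5 bounds the remaining error by $\eta/2$. A query to $\tilde R$ is a query to $R$, and $K_0=O(\log(nH/\eta))$. In both cases the cost is $\tilde O(K/\eta^2)\log(1/\delta)$.

Now draw two independent query sets, and evaluate both rewards on each. Use the first set to estimate the norms $a_i=\|c(R_i)\|$ by numbers $\hat a_i\ge\sigma$. Use the second to estimate $\|c(R)\|$ for
$$R=\frac\sigma2\Big(\frac{R_1}{\hat a_1}-\frac{R_2}{\hat a_2}\Big),$$
which is bounded by 1. Return $2/\sigma$ times this estimate.

Allow each of the three estimates failure probability $\delta/3$. Replacing $a_i$ by $\hat a_i$ moves the normalized reward by $|a_i-\hat a_i|/\hat a_i\le\eta/\sigma$. The total error is therefore at most $4\eta/\sigma=\varepsilon$. □

## C Lower bound proof

### C.1 The hard instance

Take $\varepsilon_0=1/3000$. Let $M=\lceil\varepsilon^{-2}\rceil$, and let $L$ be the largest even integer with $2^L\le\sqrt n/4$. Then $L=\Theta(\log n)$.

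Start with a directed path of $2M$ edges, and perform $L$ steps. Odd steps replace every edge by two parallel edges. Even steps replace every edge by two edges in series. The resulting graph has at most $n$ vertices. Give each edge its own action, and let $\mathcal D$ be uniform.

The edges are the leaves of $2M$ binary trees of depth $L$. For an internal node $v$ with children $v0$ and $v1$, let $h_v$ be $+1$ on leaves below $v0$, $-1$ on leaves below $v1$, and zero elsewhere. These functions and the indicators of the trees form an orthogonal basis.

Suppose first that $\gamma=1$.

- If $v$ has even depth, $h_v$ is the difference of two flows of equal value between the same endpoints. It is thus orthogonal to shaping.
- If $v$ has odd depth, $h_v$ is a shaping term. Its potential rises along the first half of the subgraph for $v$ and falls along the second.
- The indicator of a tree is a shaping term. Its potential rises along that tree's subgraph and is constant on either side.

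So $c$ is the projection onto the span of the $h_v$ at even depths.

To handle every $\gamma$, reorient all edges to go from even to odd distance from the start. This makes $\mathcal D$ layered. Negating rewards on reversed edges, and dividing potentials at odd vertices by $\gamma$, identifies the new problem isometrically with the one above. It therefore suffices to treat that problem.

Let $\theta\in[0,1/2]$. In the first $M$ trees, give each non-root node $v$ an independent variable $\xi_v\sim\mathcal N(0,r_v)$, where
$$r_v=(1+\theta)/L\ \text{ at odd depths},\qquad r_v=(1-\theta)/L\ \text{ at even depths}.$$
For a leaf $x$, let $Y(x)$ be the sum of the $\xi_v$ on its path from the root, plus an independent $\mathcal N(0,1)$ variable. Write $\mathbb P_\theta$ for this law and $\Sigma_\theta$ for the covariance of $Y$. Each $Y(x)$ has variance 2. Distinct leaves whose last common ancestor has depth $j$ have covariance
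$$t_j=j/L+(\theta/L)\,\mathbf 1\{j\text{ odd}\}.$$

On the first $M$ trees, set $R_1=\sin Y$ and $R_2=0$. On each remaining tree, set $R_1=R_2=h_{\mathrm{root}}$. Both rewards are $\frac12$-regular.

Let $Q$ be the mean square of $c(R_1)$ over the first $M$ trees. It is an average of $M$ independent variables in $[0,1]$, and
$$d(R_1,R_2)=\sqrt{2-2/\sqrt{1+Q}}.\tag{8}$$

**Lemma 7.** $\mathbb E_\theta Q-\mathbb E_0Q\ge\theta/60$.

*Proof.* For centered jointly Gaussian variables with variance 2 and covariance $t$, we have $\mathbb E[\sin Y\sin Y']=\varphi(t):=\exp(-2)\sinh t$. Let $q_j$ be the second moment of the average of $R_1$ below a node of depth $j$. Then $q_L=\varphi(2)$, and
$$q_j=\tfrac12\big(q_{j+1}+\varphi(t_j)\big),\qquad\mathbb E_\theta Q=\sum_{j<L,\ j\text{ even}}(q_{j+1}-q_j).$$
Differentiate in $\theta$. By downward induction, all $\dot q_j\ge0$. For odd $j$ we get $\dot q_j\ge\exp(-2)/(2L)$, and for even $j<L$ we get $\dot q_j=\dot q_{j+1}/2$. The derivative of $\mathbb E_\theta Q$ is thus at least $\exp(-2)/8>1/60$. □

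### C.2 The information in one query

We allow the algorithm to observe $Y$ itself, at up to $N$ distinct leaves. Suppose it has seen the values $y$ on a set $A$, and next queries $x$.

For a vector $z$ on the leaves, let $z(v)$ be its sum below $v$. Put $\Gamma=\Sigma_\theta-\Sigma_0$. Then
$$z^\top\Sigma_\theta z=\sum_vr_vz(v)^2+\sum_{\text{leaves }a}z(a)^2,\tag{9}$$
$$z^\top\Gamma z'=\frac\theta L\sum_{v\text{ of odd depth}}\big(z(v0)z'(v1)+z(v1)z'(v0)\big).\tag{10}$$

Under $\mathbb P_\theta$, the next answer is conditionally Gaussian, with mean $m_\theta$ and variance $s_\theta\in[1,2]$. Write $Y(x)-m_\theta=z_\theta^\top Y$. The vector $z_\theta$ minimizes (9) among vectors supported on $A\cup\{x\}$ with $z(x)=1$. In particular, $\Sigma_\theta z_\theta$ vanishes on $A$ and equals $s_\theta$ at $x$.

By Thomson's principle, $z_\theta$ is an electrical flow. The edge above $v$ has resistance $r_v$, the roots are grounded, and each leaf in $A$ is joined to ground by a unit resistor. A unit current enters at $x$, and $z_\theta(v)$ is the upward current on the edge above $v$. The voltages $V$ lie in $[0,1]$, since the path from $x$ to its root has resistance 1. The currents $\omega_a=-z_\theta(a)$ leaving through $A$ are nonnegative and sum to at most 1.

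For a non-root node $u$, let $C_u$ be the effective conductance from its parent to ground through the edge above $u$ and the subtree below it. Note that $C_u\le1/r_u\le2L$.

**Lemma 8.** *Summing over internal non-root nodes $v$,*
$$\sum_v\Big(|z_\theta(v0)|\sqrt{C_{v1}}+|z_\theta(v1)|\sqrt{C_{v0}}\Big)=O\big(\sqrt L\,\ln(NL)\big).$$

*Proof.* A term vanishes unless both child subtrees meet $A\cup\{x\}$. There are at most $N$ such nodes, and we sum only over them.

Call one child of $v$ *light*. If $v$ is an ancestor of $x$, choose the child away from $x$. Otherwise, choose a child with the smaller absolute current. Let $j_v$ be the absolute current of the light child, and $i_v$ that of the other child.

The $j_v$ at ancestors of $x$ sum to at most 1. At any other node, passing to the light child at least halves the current. So a leaf $a$ with $\omega_a>0$ lies below at most $\log_2(1/\omega_a)$ such light children. Hence
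$$S:=\sum_vj_v\le1+\sum_a\omega_a\log_2(1/\omega_a)\le1+\log_2(N+1).$$

Put $\eta=1/(NL)$. The light child $u$ satisfies $C_uV(v)=j_v$, so $C_u\le(j_v+2L\eta)/(V(v)+\eta)$. By Cauchy–Schwarz, the sum in the lemma is at most
$$\sqrt{2L}\,S+\sqrt{S+2}\,\Big(\sum_v\frac{i_v^2}{V(v)+\eta}\Big)^{1/2}.$$

The voltage $V(v)$ is an average of the voltages of its three neighbors, with weights at least $1/7$. The other child $u'$ therefore has $V(u')\le7V(v)$. Also $|V(u')-V(v)|\ge i_v/(2L)$. It follows that
$$\frac{i_v^2}{V(v)+\eta}\le14L\,i_v\left|\ln\frac{V(u')+\eta}{V(v)+\eta}\right|.$$
Current flows from high to low voltage. Summed over all resistors, current times the drop in $\ln(V+\eta)$ equals $\ln(1+V(x)/\eta)\le\ln(1+NL)$. This completes the proof. □

Let $p$ be the vector supported on $A$ with $(\Sigma_0p)|_A=y$. For a non-root node $u$, Gaussian conditioning under $\mathbb P_0$ gives
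$$\mathbb E_0[\xi_u\mid y]=\frac{p(u)}L,\qquad\operatorname{Var}_0(\xi_u\mid y)=\frac1L-\frac{W(u)}{L^2},\qquad W(u)=\max_{z\text{ supported on }A}\frac{z(u)^2}{z^\top\Sigma_0z}.$$
By (9) and Thomson's principle, $W(u)\le\frac32C_u$. Until a leaf below $u$ is queried, $p(u)=W(u)=0$. Afterwards, $1/2\le W(u)\le L$.

**Lemma 9.** *Let $\Lambda^2=4\ln(400NL^2)$. With $\mathbb P_0$-probability at least $0.99$, we have $|p(u)|\le\Lambda\sqrt{W(u)}$ for all $u$ after every query.*

*Proof.* Given the past and the next query, the increment of $p(u)$ is a centered Gaussian whose variance is the increment of $W(u)$. Thus $\exp(\zeta p(u)-\zeta^2W(u)/2)$ is a martingale for every $\zeta$. By the maximal inequality, the probability that $|p(u)|\ge\Lambda\sqrt w$ at some time when $W(u)\le2w$ is at most $2\exp(-\Lambda^2/4)$.

At most $2L$ intervals $[w,2w]$ cover $[1/2,L]$. Apply the bound for each of them, conditionally on the history when the first query below $u$ is chosen. At most $NL$ nodes ever receive such a query. The failure probability is thus at most $4NL^2\exp(-\Lambda^2/4)=0.01$. □

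### C.3 Full lower bound

*Proof of Theorem 3.* Set $\theta=1500\varepsilon$. The function in (8) has derivative greater than $1/5$ on $(0,1]$. An $\varepsilon$-accurate estimate of $d$ therefore determines $Q$ to within $5\varepsilon$. By Chebyshev's inequality, $Q$ is within $5\varepsilon$ of its mean with probability at least $0.99$. By Lemma 7, the two means differ by at least $25\varepsilon$. So the algorithm distinguishes $\mathbb P_0$ from $\mathbb P_\theta$, with error at most $1/3+0.01$ under each.

Modify it to abort as soon as the inequality in Lemma 9 fails. This condition depends only on its observations. The event that it finishes and selects $\mathbb P_0$ has probabilities differing by at least $0.3$ under the two laws. By Pinsker's inequality, the laws of its transcript have KL divergence at least $0.18$.

Now consider any query that it makes. Since $\Sigma_\theta z_\theta$ vanishes on the support of $p$,
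$$m_0-m_\theta=z_\theta^\top\Sigma_0p=-z_\theta^\top\Gamma p.$$
By (10), Lemma 8 and the bound $|p(u)|\le\Lambda\sqrt{3C_u/2}$, we obtain
$$|m_0-m_\theta|=O\big(\theta L^{-1/2}\ln^{3/2}(NL)\big).$$
Similarly, $s_\theta-s_0=z_0^\top\Gamma z_\theta$. Both vectors have $\ell_1$ norm at most 2, and the entries of $\Gamma$ lie in $[0,\theta/L]$. So $|s_\theta-s_0|\le4\theta/L$.

The KL divergence for this answer is at most $(m_0-m_\theta)^2+(s_0-s_\theta)^2$. By the chain rule, conditioning on any internal randomness,
$$0.18\le O\big(N\theta^2L^{-1}\ln^3(NL)\big).$$
Either $N>L/\varepsilon^2$, or $\ln(NL)\le2\ln(L/\varepsilon)$. In both cases the claimed bound follows. □

## D Redistribution proof

*Proof of Theorem 4.* We begin with the upper bound, which uses a standard U-statistic (compare [12]). Let $\bar R(s,a)=\mathbb E[R(s,a,S')]$. Let $\phi_1,\dots,\phi_k$ be an orthonormal basis of the functions $(s,a)\mapsto\gamma\,\mathbb E\Phi(S')-\Phi(s)$, so that $k\le n$. Then
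$$\|c_\tau(R)\|^2=\|\bar R\|^2-\sum_i\langle\phi_i,R\rangle^2.$$
The first term has a bounded unbiased estimate, obtained from two independent successors of a random state-action pair.

For the second term, draw two independent samples of $N$ transitions from $\mathcal D$. Average $R(e)R(e')\sum_i\phi_i(e)\phi_i(e')$ over all $N^2$ pairs. This kernel has second moment at most $n$, and its conditional mean given either argument has second moment at most 1. The variance is thus at most $n/N^2+2/N$. So $O(\sqrt n)$ queries estimate canonical norms to any fixed accuracy. The argument of Appendix B.3 then estimates $d_\tau$.

For the lower bound, let $N=2^b$, and let $U$ be the orthogonal $N\times N$ Walsh–Hadamard matrix. For $f,g\in\{\pm1\}^N$, put $\rho=g^\top Uf/N$. Distinguishing $|\rho|\le1/100$ from $\rho\ge3/5$ with bounded error requires $\Omega(\sqrt N/\log N)$ randomized queries to $f$ and $g$ [1, Theorem 1].

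Let $T=3b$. Choose orthogonal matrices $W_1,\dots,W_T$ as follows. The first $b$ and the last $b$ are identities. The middle $b$ are the one-bit Hadamard transforms, whose product is $U$. For $\phi_1,\dots,\phi_{T-1}\in\mathbb R^N$ and $\phi_0=\phi_T=0$, define
$$(G\phi)_t=\phi_t-W_t\phi_{t-1},\qquad1\le t\le T.$$
Each row of $G$ has at most three nonzero entries and $\ell_1$ norm below 3. Since $|\phi_t|_2\le\sum_s|(G\phi)_s|_2$, we have $|\phi|_2\le T|G\phi|_2$. The kernel of $G^\top$ consists of the sequences $(W_t\cdots W_1y)_t$. Hence
$$\operatorname{dist}(r,\operatorname{im}G)^2=\frac1T\Big|\sum_t(W_t\cdots W_1)^\top r_t\Big|_2^2.\tag{11}$$

The environment has an absorbing state for each column of $G$, one more absorbing state $o$, and a decision state for each row. Thus $n=(2T-1)N+1\le6bN$. At a decision state, action $+$ moves to the column states with probabilities given by one third of the row's positive part. Action $-$ uses the negative part in the same way. The remaining probability goes to $o$.

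A vector $r$ defines a reward $R$ that pays $\pm r$ for action $\pm$ at decision states, and zero elsewhere. Let $\phi=\Phi-\Phi(o)$ on the column states. Minimizing over the potentials of the decision states gives
$$n\|c_\tau(R)\|^2=\min_\Phi\Big(\big|r+\tfrac\gamma6G\phi\big|_2^2+(1-\gamma)^2\sum_{s\text{ absorbing}}\Phi(s)^2\Big).$$
This is at least (11). Taking $\Phi(o)=0$ and minimizing only the first term shows that it exceeds (11) by at most $(6T(1-\gamma)/\gamma)^2|r|_2^2$. Choose $1/(1-\gamma)=600b$, so that the excess is at most $|r|_2^2/900$. The two associated bilinear forms then differ by at most $|r|_2|r'|_2/900$.

Let $R_1$ have $r_t=f$ for $t\le b$, and let $R_2$ have $r_t=g$ for $t>2b$. All other blocks are zero. Both vectors have squared length $bN$. Under (11), they have squared norm $bN/3$ and inner product $\rho\,bN/3$. Thus $\|c_\tau(R_i)\|^2\ge1/18$, and the cosine between the canonical rewards is within $0.01$ of $\rho$.

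It follows that $d_\tau\ge1.4$ in the first case and $d_\tau\le0.91$ in the second. Accuracy $1/5$ separates them. Each reward query needs at most one query to $f$ or $g$, so $\Omega(\sqrt N/\log N)=\Omega(\sqrt n/\log^{3/2}n)$ queries are required. □
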